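# Polynomial estimation with order-optimal memory for stable, non-degenerate systems with random parameter matrices, time-correlated noise and deception attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic filter and fixed-point smoother of Caballero-Águila and Linares-Pérez are optimal among combinations of the observations and their Kronecker squares. They omit products of observations taken at different times. We study the same observation model, but take as benchmark the best polynomial of any fixed degree $d\ge2$ in the whole record. We assume a Markov signal with polynomial conditional moments, exponential stability, bounded moments of order $2d$, and a non-degenerate measurement or attack noise. We construct recursive filters and fixed-point smoothers whose error covariances are within $\varepsilon$ of the benchmark at all times, and which store $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ data-dependent real numbers. This order is optimal in the worst case: on a suitable time-varying system, every degree-$d$ filter with continuous state updates needs that much memory. On the same system, filters that only multiply observations at most $\Delta$ steps apart need $\Delta$ of order at least $\log(1/\varepsilon)$.

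## 1. Introduction

Measurements sent over a network may fade, carry colored noise, or be replaced by an adversary. These effects make the data non-Gaussian, and least-squares (LS) linear estimators can then be far from optimal. Polynomial estimators are a natural remedy, since finitely many orders of moments determine them.

Recursive quadratic filtering by state augmentation is due to De Santis, Germani and Raimondi [3]. Carravetta, Germani and Raimondi allowed any degree and products within a window of $\Delta$ observations [4], and later treated multiplicative state noise [5]. Feedback versions apply an output injection before forming powers [6, 7]. Kallsen and Richert [8] obtained optimal linear estimators for polynomial Markov processes. For stationary series, normal equations for the best quadratic predictor are studied in [9].

Caballero-Águila and Linares-Pérez [1] derived a quadratic filter and fixed-point smoother for systems that combine random parameter matrices, time-correlated noise and deception attacks; nonlinear observations are treated by linearization in [2]. The main theorem of [1] projects the signal onto the affine span of the vectors $y_s$ and $y_s\otimes y_s$. The products $y_s\otimes y_t$, $s\neq t$, are left out, and this can multiply the error variance by an arbitrarily large factor (Section 5).

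We call the projection onto *all* polynomials of degree at most $d$ in the observations the *complete estimator*. No filter of that degree can do better. To our knowledge, the memory needed to approach it uniformly in time has not been determined. There are three obstacles: *(1)* the number of monomials grows without bound; *(2)* discarding old data gives, in general, only exponential accuracy; *(3)* a compressed state must serve all later horizons and be updated recursively.

Under hypotheses (H1)–(H4) below, which require a polynomial Markov signal, stability and non-degenerate noise, we prove the following.

*(a)* For every $d\ge2$, memory $O(m)$ suffices to come within $O(e^{-cm\log m})$ of the complete filter and fixed-point smoother, at all times (Theorem 1). The estimators can also be made at least as accurate as those of [1] at every instant.

*(b)* The exponent $m\log m$ is optimal in the worst case among degree-$d$ filters with continuous updates. In particular, the complete filter has no finite-dimensional continuous recursion in general (Theorem 2).

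*(c)* Window filters such as those of [4] do not attain this rate: their worst-case loss is at least $e^{-C(\Delta+1)}$ (Theorem 2).

Our assumptions on the signal and on stability are stronger than those of [1]; Remark 1 compares them.

Several tools are borrowed. Deducing decay from analyticity near a real interval comes from Barvinok's interpolation method [10], as used by Gamarnik [11] and Regts [12]. Counting ranks in the expansion of a tensor-structured equation follows Kressner and Uschmajew [13], who obtain algebraic decay of singular values. Several adjacent cuts are used together in the area law of [14]. Our additional step is to apply the interpolation method to determinants at many cuts at once, which produces the factor $\log m$. Successive singular value truncation is the tensor-train idea [15], and the use of the Borsuk–Ulam theorem follows [16].

Section 2 presents the model. Section 3 studies the complete estimator, Section 4 gives the algorithms and their optimality, and Section 5 contains examples. Section 6 concludes, and the proofs are in the appendices.

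*Notation.*

| Symbol | Meaning |
|---|---|
| $[a,b]$, $\lvert\mathcal I\rvert$ | integer interval; number of points of $\mathcal I$ |
| $y^\alpha$, $\lvert\alpha\rvert$ | monomial in the components of the observations; its degree |
| $\lVert q\rVert$ | Euclidean norm of the coefficients of a polynomial $q$ |
| $\lVert q\rVert_2$ | $L^2$ norm of $q$ as a random vector |
| $\lVert X\rVert$, $\lVert X\rVert_F$ | operator and Frobenius norms of a matrix |
| $\sigma_n(X)$ | $n$-th largest singular value (zero if $n>\operatorname{rank}X$) |
| $C,c$ | positive constants depending only on $d$, the dimensions and the constants in (H3)–(H4) |

## 2. Observation model

As in [1], a signal $x_k\in\mathbb R^{n_x}$ is observed through
$$z_k=H_kx_k+v_k,\qquad v_k=D_{k-1}v_{k-1}+u_{k-1},\tag{1}$$
$$y_k=(1-\lambda_k)z_k+\lambda_kw_k\in\mathbb R^{n_z},\qquad k\ge1.\tag{2}$$
The matrices $H_k$ are random and the $D_k$ are known. The Bernoulli variable $\lambda_k$, of mean $\overline\lambda_k$, marks a successful attack, which substitutes $w_k$ for the measurement.

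Fix $d\ge2$. We work under four hypotheses.

**(H1)** The signal $\{x_k\}_{k\ge0}$ is Markov. For polynomials $f$ of degree at most $2d$,
$$E[f(x_k)\mid x_{k-1}]=(K^x_kf)(x_{k-1}),$$
where $K_k^x$ is a known linear map on these polynomials that fixes constants and does not raise the degree.

**(H2)** The signal process and all the variables $v_0,H_k,u_k,w_k,\lambda_k$ are mutually independent. The moments up to order $2d$ of these variables and of $x_0$ are known.

**(H3)** *Stability.* The moments of order $2d$ of $x_k,v_0,H_k,u_k,w_k$ are bounded by a constant $C_0$. There is $\rho\in(0,1)$ such that, for $s<t$ and $\deg f\le2d$,
$$\|D_{t-1}\cdots D_s\|\le C_0\rho^{t-s},\qquad \|K^x_{s+1}\cdots K^x_tf-Ef(x_t)\|\le C_0\rho^{t-s}\|f\|.$$

**(H4)** *Non-degeneracy.* For some $c_0\in(0,1]$, one of the following holds:

- (i) $\overline\lambda_k\ge c_0$ and $E[q(w_k)^2]\ge c_0\|q\|^2$, for all $k$ and all $q$ of degree at most $d$;
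- (ii) $\overline\lambda_k\le1-c_0$ and $E[q(u_{k-1})^2]\ge c_0\|q\|^2$, for all $k$ and all such $q$.

**Remark 1.** The algorithm of [1] needs neither stability nor (H4), and uses only two-time moments of the signal. The normal equations of the complete estimator involve moments at up to $2d$ times, which (H1) supplies. Hypothesis (H1) covers the linear signals $x_k=\phi_{k-1}x_{k-1}+\varepsilon_{k-1}$ with independent noises that illustrate [1], even when the $\phi_k$ are independent random matrices. We do not require zero means or non-singular $D_k$.

## 3. Least-squares polynomial estimation

For an interval $\mathcal I\ni k$, let $p_{k|\mathcal I}$ be the orthogonal projection of $x_k$ onto the polynomials of degree at most $d$ in $\{y_t:t\in\mathcal I\}$. The complete estimator is $\widehat x_{k/L}=p_{k|[1,L]}$, with error covariance $\widehat\Sigma_{k/L}$.

For another estimator $\check x_{k/L}$, write $\check\Sigma_{k/L}=E[(x_k-\check x_{k/L})(x_k-\check x_{k/L})^T]$. If $\check x_{k/L}$ is a polynomial of degree at most $d$ in $y_1,\dots,y_L$, orthogonality gives
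$$\check\Sigma_{k/L}-\widehat\Sigma_{k/L}=E[(\check x_{k/L}-\widehat x_{k/L})(\check x_{k/L}-\widehat x_{k/L})^T].\tag{3}$$

A filter or fixed-point smoother has **memory $M$** if, for all real input sequences, its output at time $L$ is a function of $L$ and of a state
$$\mathbf s_L=\Phi_L(\mathbf s_{L-1},y_L)\in\mathbb R^M,$$
where $\mathbf s_0$ is fixed and the maps $\Phi_L$ are deterministic and continuous. Precomputed coefficients, such as gains, are not counted.

A polynomial estimator has **lag $\Delta$** if the times occurring in any one of its monomials differ by at most $\Delta$. The estimators of [1] have lag $0$.

### 3.1. Dynamics of an interpolated model

The process $\xi_t=(x_t,v_t)$ is Markov. Let $K_t$ be its transition operator on polynomials of degree at most $2d$, induced by $K_t^x$ and (1). Put $K_{s,t}=K_{s+1}\cdots K_t$ and $\pi_tf=Ef(\xi_t)$. Then
$$\|K_{s,t}-\pi_t\|\le C\rho^{t-s}.\tag{4}$$
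For monomials in $x$, this is (H3). For monomials in $v$, expand $v_t=D_{t-1}\cdots D_sv_s+r$, where $r$ is independent of $v_s$ and both have bounded moments of order $2d$. Mixed monomials follow by independence.

Given parameters $\tau_t\in[0,1]$, modify the model as follows. Independently at each time $t$, with probability $1-\tau_t$, start the transition to $\xi_t$ from an independent copy of $\xi_{t-1}$ instead of from $\xi_{t-1}$. The law of each $\xi_t$ is unchanged. The choice $\tau\equiv1$ gives the original model, while $\tau_t=0$ makes the times before $t$ independent of the remaining ones.

Since $\pi_{t-1}K_t=\pi_t$ and $K_t1=1$, the new transition operators are
$$K^\tau_{s,t}=\pi_t+\tau_{s+1}\cdots\tau_t\,(K_{s,t}-\pi_t).\tag{5}$$
Let $t_1<\dots<t_r$, and let $f_i$ be monomials in $(\xi_{t_i},y_{t_i})$ whose degrees add up to at most $2d$. Each $g_i=E[f_i\mid\xi_{t_i}]$ is a polynomial of degree at most $\deg f_i$ with bounded coefficients, and
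$$E_\tau[f_1\cdots f_r]=\pi_{t_1}\Big(g_1K^\tau_{t_1,t_2}\big(g_2\cdots K^\tau_{t_{r-1},t_r}g_r\big)\Big).\tag{6}$$

This is a polynomial in $\tau$, so it defines $E_\tau$ for complex parameters too. Let $G_{\mathcal I}(\tau)=(E_\tau[y^{\alpha+\beta}])$ be the Gram matrix of the monomials of degree at most $d$ on $\mathcal I$. When it is invertible, let $p^\tau_{k|\mathcal I}$ be the polynomial with coefficients $G_{\mathcal I}(\tau)^{-1}(E_\tau[y^\alpha x_k^T])_\alpha$. A scalar parameter $\zeta$ means that every $\tau_t$ equals $\zeta$.

### 3.2. Properties of the complete estimator

Hypotheses (H1)–(H4) are assumed throughout this subsection.

**Proposition 1.** *There is $\delta>0$, depending only on the quantities allowed for $C$, such that $G_{\mathcal I}(\zeta)$ is invertible on $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\delta\}$ for every $\mathcal I$. Moreover,*
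$$\|p^\zeta_{k|\mathcal I}\|\le C|\mathcal I|^{3d},\qquad \zeta\in\Omega,\ k\in\mathcal I.$$

*Proof.* Given in Appendix A. ∎

Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$, and set $\theta=|\varphi(1)|<1$.

**Proposition 2.** *If $k\le L$ and $[k-N,k+N]\cap[1,L]\subset\mathcal I\subset[1,L]$, then*
$$\|\widehat x_{k/L}-p_{k|\mathcal I}\|_2\le C\theta^{N/2}.$$

*Proof.* Given in Appendix B. ∎

To improve on this rate, old data must be compressed rather than discarded. Fix $\mathcal I=[a,b]$ and $k_0\in\{a,a+1,\dots,\infty\}$, and put
$$p_L=p_{\min(k_0,L)|[a,L]},\qquad L\in\mathcal I.\tag{7}$$
The value $k_0=\infty$ corresponds to filtering, and finite $k_0$ to smoothing.

For a *gap* $W=[s+1,s+m]\subset\mathcal I$, define a matrix $X_W$ as follows.

- Its rows are indexed by the monomials $y^\alpha$ of degree at most $d$ in $y_a,\dots,y_s$.
- Its columns are indexed by triples $(L,j,\beta)$, where $s+m\le L\le b$, $1\le j\le n_x$, and $y^\beta$ has degree at most $d$ in $y_{s+m+1},\dots,y_L$.
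- Its entry is the coefficient of $y^\alpha y^\beta$ in the $j$-th component of $p_L$.

**Proposition 3.** *Let $R=(d+1)(n_x+2)\binom{n_x+n_z+2d}{2d}$. For integers $J\ge0$ and $n\ge2R^J$,*
$$\sigma_n(X_W)\le C|\mathcal I|^{3d+1}\theta^{mJ/2}.$$

*Proof.* Given in Appendix C. ∎

## 4. Polynomial estimation algorithms

Fix $m\ge2$. To a pair $(\mathcal I,k_0)$ as in (7) we attach a recursion, called a *unit*.

Starting at $a$, cut $\mathcal I$ into consecutive blocks $B_1,B_2,\dots$ of length $(d+1)m$, followed by a shorter remainder. Split each $B_r$ into $d+1$ consecutive gaps $W_{r,0},\dots,W_{r,d}$ of length $m$.

For each gap $W$ of $B_r$, take the first $m$ left singular vectors of $X_W$, or all of them if there are fewer. Read them as polynomials and separate their homogeneous components. Stack all these components into a vector $\mathbf f_r$, of dimension at most $(d+1)^2m$.

Let $\mathcal V_r$ be the span of the products $fy^\beta$ of degree at most $d$, where $f$ is an entry of $\mathbf f_r$ and $y^\beta$ involves only times in $B_r$. On polynomials of degree at most $d$ in the observations of $B_1\cup\dots\cup B_r$, let $\Pi_r$ be the orthogonal projection onto $\mathcal V_r$ for the coefficient norm. Extend $\Pi_r$ by treating later observations as scalars. Since $\mathcal V_r$ is spanned by homogeneous polynomials, the extension is an orthogonal projection that does not raise the degree.

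Set $B_0=\emptyset$, $\mathbf f_0=1$ and $\Pi_0=\mathrm{id}$. Let $r(L)$ be the number of blocks completed at time $L$. By the definition of $\mathcal V_r$, we can write
$$\Pi_r\mathbf f_{r+1}=\Gamma_r\mathbf f_r,\qquad \Pi_{r(L)}p_L=\Theta_L\mathbf f_{r(L)},\tag{8}$$
with every product on the right of degree at most $d$. The polynomial matrix $\Gamma_r$ involves only $B_r\cup B_{r+1}$. The matrix $\Theta_L$ involves only $B_{r(L)}$ and the later times up to $L$. The unit computes
$$\mathbf e_0=1,\qquad \mathbf e_{r+1}=\Gamma_r\mathbf e_r,\qquad \widetilde p_L=\Theta_L\mathbf e_{r(L)}.\tag{9}$$

Put $N=m^2$ and define the estimators as follows.

- **Filter.** For $jN<k\le(j+1)N$, let $\widetilde x_{k/k}=\widetilde p_k$, from the unit with $\mathcal I=[\max(1,(j-1)N+1),(j+1)N]$ and $k_0=\infty$.
- **Smoother at the fixed point $k$.** For $L>k$, let $\widetilde x_{k/L}=\widetilde p_{\min(L,k+N)}$, from the unit with $\mathcal I=[\max(1,k-N),k+N]$ and $k_0=k$.

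**Theorem 1.** *Assume (H1)–(H4). For every $m\ge2$, the filter and each fixed-point smoother above have degree at most $d$ and memory at most $Cm$. They use at most $Cm^{d+2}$ online arithmetic operations per sampling time, and*
$$\widehat\Sigma_{k/L}\preceq\widetilde\Sigma_{k/L}\preceq\widehat\Sigma_{k/L}+Ce^{-cm\log m}I,\qquad 1\le k\le L.\tag{10}$$
*Hence, as $\varepsilon\to0$, an excess of at most $\varepsilon I$ at all times is attained with memory $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.*

*Proof.* Given in Appendix D. ∎

**Remark 2.** Run any other estimator of degree at most $d$ in parallel, for instance that of [1], and project $x_k$ onto the components of the two outputs. The weights are deterministic and the memories add. The result satisfies (10), and its error matrix never exceeds that of the other estimator.

### 4.1. Computational procedure

1. *Offline, for each unit.* Compute the moments from (6) with $\tau\equiv1$, and solve the normal equations for the $p_L$. Compute the singular vectors and the matrices in (8). Formula (6) also gives $\widetilde\Sigma_{k/L}$. Each unit involves at most $3m^2$ sampling times.
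2. *Online, within a unit.* Keep $\mathbf e_r$ and the observations since the start of $B_r$. When $B_{r+1}$ is complete, form $\mathbf e_{r+1}$ and erase $\mathbf e_r$ and the data of $B_r$. Output $\widetilde p_L$ from (9).
3. *Scheduling.* For filtering, start a new unit every $N$ steps, so that at most two are active. For smoothing, run one unit and retain its last output.

### 4.2. Optimality of the memory

For a filter $\check x$, let $\mathcal E(\check x)=\sup_k\operatorname{tr}(\check\Sigma_{k/k}-\widehat\Sigma_{k/k})$.

**Theorem 2.** *For each $d\ge2$ there is a time-varying system satisfying (H1)–(H4), with a linear signal model and scalar observations, on which every polynomial filter $\check x$ of degree at most $d$ obeys the following bounds.*

*(a) If $\check x$ has memory $M\ge2$, then $\mathcal E(\check x)\ge e^{-CM\log M}$.*

*(b) If $\check x$ has lag $\Delta$, then $\mathcal E(\check x)\ge e^{-C(\Delta+1)}$.*

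*Proof.* Given in Appendix E. ∎

Part (a) matches (10). Part (b) shows that a window filter, which stores its last $\Delta$ observations, needs memory of strictly larger order on this system than the filter of Theorem 1.

## 5. Examples

*The system simulated in [1].* The signal is a Gaussian autoregression with coefficient $0.95$, $D_k=0.75$, the noise $u_k$ is Gaussian, and $H_k$ and $w_k$ are bounded. For every constant attack probability below one, (H1)–(H3) and (H4)(ii) hold for all $d$. Theorem 1 therefore applies at every degree.

*The cost of omitting cross-time products.* At each odd time, draw independent uniform signs $s_1,s_2$, and hold the signal $(s_1s_2,s_1,s_2)$ for two steps. Observe $s_1$ and then $s_2$ in white Gaussian noise of variance $\nu>0$, without attacks. Hypotheses (H1)–(H4) hold.

The component $s_1s_2$ is independent of each single observation. Hence every lag-$0$ estimator of it, of any degree, has mean-square error at least $1$. At an even time $k$, the estimator $y_{k-1}y_k/(1+\nu)^2$ has error $1-(1+\nu)^{-2}$, which tends to zero with $\nu$. By (10), for small $\nu$ and large $m$, our quadratic filter improves on the projection used in [1] by an arbitrarily large factor for this component.

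## 6. Conclusion

For stable, non-degenerate systems of the form (1)–(2) with a polynomial Markov signal, the complete degree-$d$ estimator can be approached recursively and uniformly in time. The worst-case memory of degree-$d$ filters has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for every $d\ge2$. Stability cannot simply be dropped (Remark 3).

The constants have not been optimized, and the advantage over window filters is asymptotic. The lower bound uses time-varying coefficients, and we leave the optimal order for time-invariant systems open.

## Appendix A. Proof of Proposition 1

**Cumulants.** Let $|\zeta|\le\rho^{-1/2}$. By (4) and (5), $\|K^\zeta_{s,t}-\pi_t\|\le C\rho^{(t-s)/2}$. By (6), all moments of order at most $2d$ are bounded, and a moment whose times are split by a distance $g$ factorizes up to an error $C\rho^{g/2}$.

A joint cumulant is a fixed polynomial in the moments, and it vanishes under exact factorization. Split its times at the largest distance between consecutive ones. For cumulants of at most $2d$ components of the observations, this gives
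$$|\kappa_\zeta|\le C\rho_1^{\,t_{\max}-t_{\min}},\qquad \rho_1=\rho^{1/(4d)}.$$

**Upper bound.** Let $\mathsf W_\alpha$ be the Wick polynomials for $E_\zeta$. We use two standard facts [17, Propositions 3.5 and 3.8].

- $\mathsf W_\alpha$ is $y^\alpha$ plus a combination of proper divisors of $y^\alpha$, with coefficients that are fixed polynomials in the cumulants.
- $E_\zeta[\mathsf W_\alpha\mathsf W_\beta]$ is a sum over the partitions of the factors of $y^\alpha$ and $y^\beta$ in which every part contains factors from both. Each term is the product of the cumulants of the parts.

These are polynomial identities in $\zeta$, so they extend from $[0,1]$ to complex $\zeta$.

Put $\mathsf G(\zeta)=(E_\zeta[\mathsf W_\alpha\mathsf W_\beta])$. Its row for $\alpha=0$ is a unit vector. For $\alpha\ne0$, each factor of $y^\beta$ shares a part with a factor of $y^\alpha$, so
$$|\mathsf G_{\alpha\beta}|\le C\prod_{t}\rho_1^{\operatorname{dist}(t,\alpha)/d}.$$
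Here $t$ runs over the times of the factors of $y^\beta$, and $\operatorname{dist}(t,\alpha)$ is the distance to the times of $y^\alpha$. The absolute row sums are therefore bounded independently of $\mathcal I$. Since $\mathsf G$ is symmetric,
$$\|\mathsf G(\zeta)\|\le C,\qquad|\zeta|\le\rho^{-1/2}.\tag{11}$$

**Lower bound.** Let $\zeta\in[0,1]$. For $q$ of degree at most $j\le d$, let $q_{[j]}$ be its homogeneous part of degree $j$. We claim that
$$E_\zeta[q(y)^2]\ge c\|q_{[j]}\|^2.\tag{12}$$

First let $\eta_t$ be independent vectors satisfying the moment inequality in (H4). Subtract from each monomial $\eta_t^{\alpha_t}$ its $L^2$ projection onto the polynomials of lower degree in $\eta_t$, and multiply the results over $t$. This gives a basis $\psi_\alpha=\eta^\alpha+$ terms of lower degree.

Two elements $\psi_\alpha,\psi_\beta$ are orthogonal unless $|\alpha_t|=|\beta_t|$ for all $t$. For each such pattern of total degree $j$, the Gram matrix is a Kronecker product of at most $j$ matrices, each at least $c_0I$. Hence
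$$E[q(\eta)^2]\ge c_0^j\|q_{[j]}\|^2.\tag{13}$$

In case (H4)(i), condition on all sources of randomness except the $w_t$. For $|\alpha|=j$, the coefficient of $w^\alpha$ in $q(y)$ is $q_\alpha\prod_{t:\alpha_t\ne0}\lambda_t$. Applying (13) and averaging proves (12).

In case (H4)(ii), condition on all sources except $u=(u_{t-1})_{t\in\mathcal I}$, including the resampling decisions and the independent copies. Then $(v_t)_{t\in\mathcal I}=\Lambda^{-1}u+\text{const}$. The matrix $\Lambda$ is block bidiagonal, with diagonal blocks $I$ and subdiagonal blocks $-D_{t-1}$ or $0$, so $\|\Lambda\|\le1+C_0$. The degree-$j$ part of $q(y)$ in $u$ is $q^*(\Lambda^{-1}u)$, where
$$q^*(v)=\sum_{|\alpha|=j}q_\alpha v^\alpha\prod_{t:\alpha_t\neq0}(1-\lambda_t).$$
The coefficient norm of a form of degree $j$ lies between the Frobenius norm of its symmetric tensor and $\sqrt{j!}$ times that norm. Thus $\|q^*\|\le\sqrt{j!}\,\|\Lambda\|^j\|q^*\circ\Lambda^{-1}\|$. Applying (13) and averaging proves (12) again.

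Now write $q=\sum_{|\alpha|\le j} b_\alpha\mathsf W_\alpha$. By (12), $\sum_{|\alpha|=j}b_\alpha^2\le CE_\zeta q^2$. By (11), the remainder $q-\sum_{|\alpha|=j}b_\alpha\mathsf W_\alpha$ has second moment at most $CE_\zeta q^2$. Induction on $j$ gives $\sum b_\alpha^2\le CE_\zeta q^2$. That is, $\mathsf G(\zeta)\succeq cI$ on $[0,1]$.

**Complex neighborhood.** By (11) and Cauchy's estimate, $\mathsf G$ is Lipschitz on $|\zeta|\le(1+\rho^{-1/2})/2$, uniformly in $\mathcal I$. Hence $\|\mathsf G(\zeta)^{-1}\|\le C$ on $\Omega$ for a suitable $\delta$.

Let $T$ be the matrix whose rows are the coefficients of the $\mathsf W_\alpha$. It is unitriangular, with bounded entries and at most $C|\mathcal I|^d$ rows. Therefore $G_{\mathcal I}^{-1}=T^T\mathsf G^{-1}T$ has norm at most $C|\mathcal I|^{2d}$. The entries $E_\zeta[y^\alpha x_k]$ are bounded, and the result follows. ∎

## Appendix B. Proof of Proposition 2

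**Lemma 1.** *Let $F(\tau)$ be a vector-valued function of finitely many parameters, analytic near $0$. Suppose that $F(\zeta)$ extends holomorphically to $\Omega$, with $\|F(\zeta)\|\le A$. Suppose also that, for each of $\ell$ distinct indices $t$, we have $F=O(\tau_t^\nu)$ as $\tau_t\to0$ whenever the other parameters are fixed, small and positive. Then $\|F(1)\|\le A\theta^{\ell\nu}$.*

*Proof.* By the identity theorem, every term of the Taylor series of $F$ is divisible by $\tau_t^\nu$ for each of these $t$. So $F(\zeta)$ vanishes at $0$ to order at least $\ell\nu$. Apply the Schwarz lemma to $F\circ\varphi^{-1}$. ∎

Since the moments are bounded, every polynomial $q$ of degree at most $d$ on an interval $\mathcal J$ satisfies
$$\|q\|_2\le C|\mathcal J|^d\|q\|.\tag{14}$$

The projections are nested, so it suffices to treat $\mathcal I=[k-N,k+N]\cap[1,L]$. Add the other points of $[1,L]$ one at a time, in order of distance from $k$. Suppose that $s$, at distance $\ell$ from $k$, is added to the current interval $\mathcal J$. Put
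$$F(\tau)=p^\tau_{k|\mathcal J\cup\{s\}}-p^\tau_{k|\mathcal J}.$$
Both intervals have at most $2\ell+1$ points, so $\|F(\zeta)\|\le C\ell^{3d}$ on $\Omega$.

Let $(t-1,t)$ be one of the $\ell$ steps between $s$ and $k$, and set $\tau_t=0$. The two sides of this step are then independent. The residual of the estimator that uses only the side containing $k$ is thus orthogonal to every monomial of degree at most $d$. Both terms of $F$ equal this estimator, so $F=0$.

Lemma 1 and (14) give $\|F(1)\|_2\le C\ell^{4d}\theta^\ell$. Summing over $\ell>N$ completes the proof. ∎

## Appendix C. Proof of Proposition 3

If $s=a-1$, then $X_W$ has one row and $\sigma_n(X_W)=0$. Assume $s\ge a$. Let $p_L^\tau$ and $X_W(\tau)$ denote the same objects in the interpolated model.

**Expansion at one cut.** Fix $t\in W$, and fix small positive values for the parameters other than $\tau_t$. In this step, $\alpha$ indexes the monomials of degree at most $d$ on $[a,t-1]$, and $\beta$ those on $[t,L]$. Identify a polynomial with its coefficient matrix $(P_{\alpha\beta})$. Let $\mathsf T$ set to zero the entries with $|\alpha|+|\beta|>d$.

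Let $\xi^\gamma$ run over the $g=\binom{n_x+n_z+2d}{2d}$ monomials of degree at most $2d$, and define
$$A^\gamma_{\alpha\alpha'}=E_\tau[y^{\alpha+\alpha'}\xi_{t-1}^\gamma].$$
Let $U$ be spanned by the vectors $(E_\tau[y^\alpha\xi_{t-1}^\gamma])_\alpha$ and, if $k_0<t$, also by the vectors $(E_\tau[x_{k_0,j}\,y^\alpha\xi_{t-1}^\gamma])_\alpha$, $1\le j\le n_x$. In these definitions, moments of total degree above $2d$ are replaced by zero. Then $\dim U\le(n_x+1)g$, and neither $U$ nor $A^\gamma$ depends on $L$ or $\tau_t$.

Take a monomial of degree $i$ in the variables at times $t$ and later. Its conditional expectation given the earlier times is a polynomial of degree at most $i$ in $\xi_{t-1}$, with coefficients affine in $\tau_t$. Hence the normal equations for any component $P$ of $p_L^\tau$ have the form
$$(G_0+\tau_tG_1)P=\mathsf T(h_0+\tau_th_1),\qquad G_1P=\mathsf T\Big(\sum_\gamma A^\gamma PB^\gamma\Big),\tag{15}$$
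for some matrices $B^\gamma$, where the columns of $h_0$ and $h_1$ lie in $U$. The moments replaced by zero do not contribute, because of the degree bound.

The operator $G_0$ is the Gram operator when the two sides are independent. On each side, orthonormalize the monomials in order of degree, obtaining coefficient vectors $\phi$ and $\psi$. The products $\phi\psi$ with $\deg\phi+\deg\psi\le d$ form an orthonormal basis for $G_0$. Therefore, for every matrix $Y$,
$$G_0^{-1}\mathsf TY=\sum_{i+i'\le d}S_iYS'_{i'},\qquad S_i=\sum_{\deg\phi=i}\phi\phi^T,\quad S'_{i'}=\sum_{\deg\psi=i'}\psi\psi^T.\tag{16}$$
The $S_i$ do not depend on $L$.

Expand $P=\sum_{l\ge0}\tau_t^lP_l$. By (15), $P_l=G_0^{-1}(\mathsf Th_l-G_1P_{l-1})$, with $P_{-1}=0$ and $h_l=0$ for $l\ge2$. Define increasing subspaces
$$V_0=\{0\},\qquad V_{l+1}=\sum_{i=0}^dS_i\Big(U+\sum_\gamma A^\gamma V_l\Big).$$
By (16) and induction, the columns of $P_l$ lie in $V_{l+1}$. Also,
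$$\dim V_{l+1}\le(d+1)g\,(n_x+1+\dim V_l),$$
so $\dim V_l\le R^l$.

These spaces are the same for all horizons and components. Restricting to the rows of $X_W$, we conclude that *all columns of $X_W(\tau)$ lie, up to $O(\tau_t^J)$, in one subspace of dimension at most $R^J$ that does not depend on $\tau_t$.*

**Determinants.** We may assume $\sigma_n(X_W)>0$. Let $O_1$ and $O_2$ contain the first $n$ left and right singular vectors of $X_W$, and put
$$F(\tau)=\det\big(O_1^TX_W(\tau)O_2\big).$$
Then $F(1)\ge\sigma_n(X_W)^n$. Proposition 1 gives $|F(\zeta)|\le(C|\mathcal I|^{3d+1})^n$ on $\Omega$.

Fix $t\in W$ and the other parameters. After an orthogonal row transformation independent of $\tau_t$, at least $n-R^J$ rows of $O_1^TX_W(\tau)O_2$ are $O(\tau_t^J)$. Thus $F=O(\tau_t^{J(n-R^J)})$.

This holds for all $m$ indices $t\in W$, and $n-R^J\ge n/2$. Lemma 1 yields
$$\sigma_n(X_W)^n\le(C|\mathcal I|^{3d+1})^n\,\theta^{mJn/2}.$$
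Taking $n$-th roots proves the proposition. ∎

## Appendix D. Proof of Theorem 1

**The recursion.** For $i<r$, the map $\Pi_i$ treats the observations from $B_r$ onward as scalars. Applying $\Pi_1\cdots\Pi_{r-1}$ to (8) therefore gives, by induction,
$$\mathbf e_r=\Pi_1\cdots\Pi_{r-1}\mathbf f_r,\qquad\widetilde p_L=\Pi_1\cdots\Pi_{r(L)}p_L.\tag{17}$$
In particular, $\widetilde p_L$ has degree at most $d$.

A unit stores at most $(d+1)^2m+2(d+1)mn_z$ numbers, and the smoother needs $n_x$ more for its last output. The updates are polynomial, hence continuous. The matrices in (9) have $O(m^2)$ entries with $O(m^d)$ monomials each. This proves the bounds on memory and operations.

**One projection.** Let $J=\lfloor\log_R(m/2)\rfloor$, let $1\le r\le r(L)$, and let $q$ be a component of $p_L$. A monomial of degree at most $d$ avoids at least one of the $d+1$ gaps of $B_r$. Write $q=\sum_{i=0}^dq_i$, where $q_i$ collects the monomials for which $W_{r,i}$ is the last gap avoided. Then
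$$q_i=\sum_\beta\chi_\beta\,y^\beta.$$
Here $y^\beta$ runs over the monomials after $W_{r,i}$ that meet every later gap of $B_r$, and each $\chi_\beta$ is a full column of $X_{W_{r,i}}$.

Each column lies within $\sigma_m(X_{W_{r,i}})$ of the span of the selected singular vectors. Since $\deg\chi_\beta\le d-|\beta|$, deleting the components of higher degree from its approximant cannot increase the error. After this deletion, the approximant times $y^\beta$ is fixed by $\Pi_r$.

There are at most $C|\mathcal I|^d$ terms. Proposition 3 with $n=m$ thus gives
$$\|p_L-\Pi_rp_L\|\le C|\mathcal I|^{4d+1}\theta^{mJ/2}.$$

**Total error.** By (17),
$$p_L-\widetilde p_L=\sum_{r=1}^{r(L)}\Pi_1\cdots\Pi_{r-1}(p_L-\Pi_rp_L).$$
The projections are contractions. Using (14) and $|\mathcal I|\le3m^2$, we obtain
$$\|p_L-\widetilde p_L\|_2\le Cm^{10d+4}\theta^{mJ/2}.$$

For both the filter and the smoother, the observations used form a subinterval of $[1,L]$ containing $[k-N,k+N]\cap[1,L]$. Proposition 2 now gives
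$$\|\widehat x_{k/L}-\widetilde x_{k/L}\|_2\le C\theta^{m^2/2}+Cm^{10d+4}\theta^{mJ/2}\le Ce^{-cm\log m}.$$
Together with (3), this proves (10). ∎

## Appendix E. Proof of Theorem 2

**The system.** Take $\overline\lambda_k=0$, $w_k=0$, $x_0=0$ and $v_0=0$. Divide time into independent consecutive episodes $J=1,2,\dots$. For episode $J$, put
$$n=2^J+J-1,\qquad T=2n+d-2,\qquad\eta=4^{-T}.$$
The episode has length $T$.

Choose a binary de Bruijn word $b_1\cdots b_n$, so that its $2^J$ subwords of length $J$ are distinct. Put $\omega_i=(i\bmod3,\,b_i)$, a letter in a six-letter alphabet $\mathcal A$. For $g\in\mathcal A$, let $P_g$ be the $n\times n$ diagonal projection onto the coordinates $\{i:\omega_i=g\}$.

Draw a uniform letter $g_0$ and uniform signs $s_0,\dots,s_d$, all independent. Put $a_g^\pm=(1\pm s_0\mathbf 1_{\{g=g_0\}})^{1/2}$. At the first time of the episode, the signal is
$$\big(s_1\cdots s_d,\ s_1,\dots,s_d,\ (a_g^+)_{g\in\mathcal A},\ (a_g^-)_{g\in\mathcal A}\big)\in\mathbb R^{d+13}.$$
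It is halved at each later step of the episode. This is a linear model with $\phi_k\in\{0,\tfrac12I\}$ and bounded independent noises.

The observations form $d$ consecutive groups $Y,Y',Z_3,\dots,Z_d$:
$$Y_i=\sqrt\eta\,(s_1+\epsilon_ia^+_{\omega_i})+v_i,\qquad Y'_i=\sqrt\eta\,(s_2+\epsilon_i'a^-_{\omega_i})+v'_i,\qquad 1\le i\le n,$$
$$Z_j=\sqrt\eta\,s_j+v''_j,\qquad 3\le j\le d.$$
The $\epsilon_i,\epsilon'_i$ are further independent uniform signs. These equations correspond to independent row vectors $H_k$ with entries bounded by $1$.

At the start of each group take $D=0$ and $u\sim\mathcal N(0,4/3)$. Elsewhere take $D=1/2$ and $u\sim\mathcal N(0,1)$. Then (H1)–(H3) and (H4)(ii) hold, with constants depending only on $d$.

Let $\Sigma_v$ be the covariance of $(v_1,\dots,v_n)$. Its inverse is tridiagonal, with diagonal $(1,\frac54,\dots,\frac54,1)$ and off-diagonal entries $-\frac12$. Hence $\frac49I\preceq\Sigma_v\preceq4I$ and, for the all-ones vector $\mathbf 1$,
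$$\Sigma_v^{-1}\mathbf 1=(\tfrac12,\tfrac14,\dots,\tfrac14,\tfrac12)^T.$$

**The complete estimator.** Let $x=2^{1-T}s_1\cdots s_d$ be the first signal component at the end of the episode. Changing the signs of $x$ and of any one group preserves the joint law of $x$ and all the observations. So the complete estimator of $x$ is odd in each of the $d$ groups. Having degree at most $d$, it equals $[Q]$ for some matrix $Q$, where
$$[X]=(Y^TXY')\,Z_3\cdots Z_d.$$

Put $\Xi=\Sigma_v+\eta(I+\mathbf1\mathbf1^T)$ and $S=\Xi^{-1}$. Given $(g_0,s_0)$, the vectors $Y$ and $Y'$ are independent, with second moments $\Xi\pm\eta s_0P_{g_0}\succeq\frac49I$. Consequently,
$$E\big[[X]^2\big]\ge(4/9)^2\|X\|_F^2,\tag{18}$$
and the normal equations are
$$\Xi Q\Xi-\frac{\eta^2}6\sum_{g\in\mathcal A}P_gQP_g=\mu\mathbf1\mathbf1^T,\qquad\mu=\frac{2^{1-T}\eta^{d/2}}{(4/3+\eta)^{d-2}}\ge e^{-Cn}.$$
Since $\|S\|\le9/4$, the Neumann series converges:
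$$Q=\mu S\Big(\sum_{l\ge0}(\eta^2/6)^l\sum_{\mathbf g\in\mathcal A^l}q_{\mathbf g}q_{\mathbf g}^T\Big)S,\qquad q_{\mathbf g}=P_{g_l}S\cdots P_{g_1}S\mathbf1,\tag{19}$$
with $q_\emptyset=\mathbf1$. Every term is positive semidefinite.

**Singular values.** Consider the words $\mathbf g=(\omega_i,\dots,\omega_{i+J-1})$ for $1\le i\le2^J$. First replace $S$ by $\Sigma_v^{-1}$ in $q_{\mathbf g}$. The product becomes a sum over paths that spell $\mathbf g$ and have steps in $\{-1,0,1\}$. The residues modulo $3$ force every step to be $+1$, and the de Bruijn property forces the starting point to be $i$. The resulting vector is supported on coordinate $i+J-1$, where it has modulus at least $2^{-J-1}$.

Next, $\|S-\Sigma_v^{-1}\|\le(9/4)^2\eta(n+1)$. Restoring $S$ changes the matrix formed by these $2^J$ columns by at most
$$J(9/4)^{J+1}\eta\,n(n+1)\tag{20}$$
in norm. This is $o(2^{-J})$ whenever $\eta\le n^{-5}$.

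Hence there is $J_0$ such that, for $J\ge J_0$, this matrix has smallest singular value at least $2^{-J-2}$, and $S\succeq I/5$. Keeping only these terms in (19) gives
$$\sigma_{2^J}(Q)\ge\frac{\mu}{25}\,(\eta^2/6)^J\,4^{-J-2}\ge e^{-CJ2^J}.\tag{21}$$
The terms of (19) with $l\ge1$ have total norm $O(\mu\eta^2n)$. After increasing $J_0$, we therefore also have
$$Q_{1n}=\mu\big(\tfrac14+o(1)\big)\ge e^{-C2^J}.\tag{22}$$

**A competing filter.** Let $\check q$ be the first component of $\check x$ at the end of the episode. Its part that is odd in every group is $[\check Q]$ for some matrix $\check Q$. Taking this part is a signed average of $L^2$ isometries, so it is a contraction. By (3) and (18),
$$\mathcal E(\check x)\ge(4/9)^2\|\check Q-Q\|_F^2.\tag{23}$$

*(a)* Set the inputs of the earlier episodes to zero. The state at the end of the first group is a continuous function $\mathbf s(Y)\in\mathbb R^M$, and it determines $\check q$ as a polynomial in $Y',Z_3,\dots,Z_d$. Since $\deg\check q\le d$, the coefficients of the monomials $Y'_jZ_3\cdots Z_d$ form the vector $\check Q^TY+\text{const}$. Thus $\mathbf s(Y)$ determines $\check Q^TY$.

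Suppose that $\operatorname{rank}\check Q>M$, and choose a subspace of dimension $M+1$ on which $\check Q^T$ is injective. The Borsuk–Ulam theorem gives a unit vector $Y$ in it with $\mathbf s(Y)=\mathbf s(-Y)$. Then $\check Q^TY=0$, a contradiction.

Hence $\operatorname{rank}\check Q\le M$, and $\|\check Q-Q\|_F\ge\sigma_{M+1}(Q)$. Take the least $J\ge J_0$ with $2^J>M$, and apply (21) and (23).

*(b)* Take the least $J\ge J_0$ with $2^J>\Delta$. The observations $Y_1$ and $Y_n'$ are more than $\Delta$ steps apart, so $\check Q_{1n}=0$. Apply (22) and (23). ∎

**Remark 3.** Hold the signal constant within each episode, and take $\eta=n^{-5}$. All hypotheses remain valid except the geometric bound for the signal in (H3). Estimate (20) still applies, and now $\mu=\eta^{d/2}(4/3+\eta)^{2-d}$. The first inequality in (21) gives $\sigma_{2^J}(Q)\ge e^{-CJ^2}$. Every degree-$d$ filter of memory $M\ge2$ then has $\mathcal E(\check x)\ge e^{-C(\log M)^2}$, so Theorem 1 fails without stability.
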